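\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem,hyperref}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newtheorem{assump}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Loss Filtering at the Square-Root Corruption Threshold\\ for Outlier-Robust Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite sums in which a fraction $\beta$ of the components is corrupted. The other components are smooth and convex, share a minimizer, and are strongly convex on average over large subsets, with condition number $\kappa$. Haddock, Ma and Rebrova proved that Quantile-$k$-Loss SGD (Q$k$L-SGD) converges linearly in this model. For equally smooth components, their theorem requires $\beta<1/\kappa$ and a sample size $k$ exceeding $\kappa$ times the number of corruptions. We show that the right corruption scale is $1/\sqrt\kappa$. Their unmodified algorithm reaches this scale with $k=4$ over a finite horizon, whereas with $k=m$ it can stall at $\beta\asymp1/\kappa$. A variant with a running threshold reaches the same scale with one component per iteration, and converges in expectation at rate $1-c/\kappa$ for all time. Conversely, every first-order method needs $\exp(\Omega((\beta^2\kappa)^{1/3}))/\kappa$ queries in high dimension. The tolerance $1/\sqrt\kappa$ is therefore optimal, up to a factor $(\log\kappa)^{3/2}$, among all methods whose number of queries is polynomial in $\kappa$.
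\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes an average of functions $f_1,\dots,f_m$ on $\R^n$ by following the gradient of one random component at a time,
\[
\ve x_{t+1}=\ve x_t-\eta\nabla f_{i_t}(\ve x_t).
\]
A single unreliable component can undo all earlier progress. We study the model in which $[m]$ is split into an unknown good set $G$ and a set $O$ of $s=\beta m$ outliers. The target is the common minimizer $\ve x^*$ of the good components. All components are nonnegative and $L$-smooth, and averages of sufficiently many good ones are $\mu$-strongly convex. We put $\kappa=L/\mu$.

For this model, Haddock, Ma and Rebrova \cite{HMR26} proposed Q$k$L-SGD, which draws $k$ losses and steps along a random one of the $qk$ smallest. Their main result \cite[Theorem~1]{HMR26} gives linear convergence in expectation. When all components have the same smoothness constant, its hypotheses force
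\begin{equation}\label{eq:old}
k>s\kappa,\qquad\text{and hence}\qquad \beta<1/\kappa.
\end{equation}
The guaranteed cost of relative accuracy $\varepsilon$ is then at least of order $s\kappa^2\log(1/\varepsilon)$ loss evaluations. Their second theorem allows any $k$, but it assumes bounded corrupted gradients and leaves an error floor.

The restriction \eqref{eq:old} comes from comparing the weakest possible good step with the strongest possible outlier step. We compare steps \emph{at the same loss level}. At distance $r$ from $\ve x^*$, a good step with loss $z$ lowers $r^2$ by an amount of order at least $\eta z$. An outlier with the same loss raises $r^2$ by at most about $\eta r\sqrt{Lz}$. Since typical good losses are at least $\mu r^2/2$, this suggests the threshold $\beta\asymp1/\sqrt\kappa$. We prove that this threshold can be attained and can hardly be exceeded.

\begin{itemize}
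\item \textbf{A stronger guarantee for the same algorithm.} Theorem~\ref{thm:main} contains \cite[Theorem~1]{HMR26} and covers every $k\ge2$. It gives the rate $1-1/(2\kappa)$ whenever $\beta\le\frac1{15}\sqrt{q/(k\kappa)}$, for as long as no sample holds more than $k-qk$ outliers. With $k=m$, a fraction of order $1/\kappa$ can already stall the method (Proposition~\ref{prop:full}).

\item \textbf{A one-sample guarantee for all time.} With a running threshold in place of the sample quantile, one component per iteration tolerates $\beta\le c/\sqrt\kappa$ and gives linear convergence in expectation, with no exceptional event (Theorem~\ref{thm:one}). The cost is $O(\kappa)$ evaluations per digit of accuracy, independently of $s$ and $m$. After a simple check is added, the outliers may be arbitrary and adaptive.

\item \textbf{A lower bound for all first-order methods.} Once $\beta\gg(\log\kappa)^{3/2}/\sqrt\kappa$, no randomized algorithm can halve the initial error with $\mathrm{poly}(\kappa)$ queries in all dimensions. This holds even if each query returns all $m$ losses and gradients (Theorem~\ref{thm:lower}).
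\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:framework} states the model, and Sections~\ref{sec:anyk} and~\ref{sec:one} prove the two convergence theorems. The lower bound is in Section~\ref{sec:lower}, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Background and related work}\label{sec:related}

\paragraph{Gradient filtering and clipping.}
The scale $1/\kappa$ also appears in methods that inspect gradients. Under a subset strong convexity hypothesis, the filter of Gupta and Vaidya \cite{GV19} tolerates a fraction $1/(2+\kappa)$ of faulty agents. Merad and Ga\"iffas \cite{MG23} clip at a quantile of the gradient norm, and their condition in the strongly convex case implies $\beta<1/\kappa$. Their analysis uses exact quantiles of the clean distribution, and their implementation uses rolling estimates.

\paragraph{Robust losses, scales and margins.}
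Jeong, Needell and Rebrova \cite{JNR24} obtain robust one-sample methods for streaming linear and ReLU regression from the $\ell_1$ loss and a prescribed geometric step schedule. Estimating a scale from clipped squared residuals goes back to Huber's Proposal~2 \cite{Hub64}, and our threshold update is a recursive form of that idea. The scale $1/\sqrt\kappa$ has an analogue in halfspace learning, where the known tolerance to malicious noise is roughly proportional to the margin; see Long and Servedio \cite{LS11}.

\paragraph{Quantile Kaczmarz methods.}
Residual quantiles for corrupted linear systems were introduced in \cite{HNRS22} and studied further in \cite{Ste23,HMR23,SR26}. Cai, Chen, Ma and Wu \cite{CCMW25} showed that $\Theta(\log T/\log(1/\beta))$ rows per iteration are necessary and sufficient for that method to run $T$ iterations. We borrow their device of bounding the expected error on the event that no bad sample has occurred. Chen, Liu, Needell and Yuan \cite{CLNY26} reach an infinite horizon by reusing a fixed partition into blocks of size $\Theta(\log m/\log(1/\beta))$, a size that is necessary for their algorithm. Corollary~\ref{cor:linear} reaches an infinite horizon with one row per iteration and a quadratically better dependence on the conditioning.

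\paragraph{Loss-based sampling.}
Shah, Wu and Sanghavi \cite{SWS20} introduced the case $qk=1$ and studied it through rank-dependent selection probabilities. We also work with selection probabilities. The closest work is \cite{HMR26}, from which we take the model, Algorithm~\ref{alg:q}, and the bound on the quantile by good losses used for Theorem~\ref{thm:main}(b).

\subsection{Notation}

Throughout, $s=|O|$, $\beta=s/m$, and $F_S=|S|^{-1}\sum_{i\in S}f_i$. Norms are Euclidean, $y_+=\max\{y,0\}$, and a function is $L$-smooth if its gradient is $L$-Lipschitz. When one step from a fixed point $\ve x$ is analyzed, we write $\ve e=\ve x-\ve x^*$ and $r=\|\ve e\|$, and we omit the argument $\ve x$ from $f_i$ and $\nabla f_i$. A superscript $+$ marks the value of a quantity after the step.

\section{Framework: loss-filtered SGD}\label{sec:framework}

Algorithm~\ref{alg:q} recalls the method of \cite{HMR26}. We always take $k\le m$ and $qk\in\{1,\dots,k-1\}$. Ties are kept, so $|B_t|\ge qk$.

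\begin{algorithm}[ht]
\caption{Q$k$L-SGD \cite{HMR26}}\label{alg:q}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\ve x_0$, $k$, $q$, $\eta>0$
\FOR{$t=0,1,\dots$}
\STATE Draw a uniformly random $k$-subset $S_t\subseteq[m]$
\STATE Let $Q_t$ be the $qk$-th smallest of the losses $f_i(\ve x_t)$, $i\in S_t$
\STATE Draw $i_t$ uniformly from $B_t=\{i\in S_t:f_i(\ve x_t)\le Q_t\}$
\STATE $\ve x_{t+1}=\ve x_t-\eta\nabla f_{i_t}(\ve x_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{assump}[Model setting]\label{ass}\leavevmode
\begin{enumerate}[label=\Roman*.]
\item \textbf{Good components.} For $i\in G$, $f_i$ is convex and $L_G$-smooth, with $f_i(\ve x^*)=0$ and $\nabla f_i(\ve x^*)=0$.
\item \textbf{Outliers.} For $i\in O$, $f_i$ is nonnegative and $L_O$-smooth.
\item \textbf{Subset strong convexity.} For some integer $1\le\tau\le|G|$ and some $\mu>0$, the function $F_S$ is $\mu$-strongly convex whenever $S\subseteq G$ and $|S|=\tau$.
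\end{enumerate}
We set $L=\max\{L_G,L_O\}$ and $\kappa=L/\mu\ge1$, and let $\bar L\le L_G$ be the smoothness constant of $F_G$.
\end{assump}

By averaging, III extends to all larger good sets, so it weakens as $\tau$ grows. The theorem in \cite{HMR26} uses this model with $\tau=qk-s$. We need only $\tau\le qm-s$, whatever the sample size.

\begin{lem}\label{lem:basic}
Under Assumption~\ref{ass}, the following hold at every $\ve x$.
\begin{enumerate}[label=(\roman*)]
\item $\|\nabla f_i\|^2\le2L_Gf_i$ for $i\in G$, and $\|\nabla f_i\|^2\le2L_Of_i$ for $i\in O$.
\item For $i\in G$, we have $0\le f_i\le L_Gr^2/2$ and $\ip{\nabla f_i}{\ve e}\ge f_i+\|\nabla f_i\|^2/(2L_G)\ge\|\nabla f_i\|^2/L_G$.
\item For $S\subseteq G$ with $|S|=\tau$, we have $\ip{\nabla F_S}{\ve e}\ge\mu r^2$ and $F_S\ge\mu r^2/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Good components are nonnegative by convexity. A nonnegative $L$-smooth function satisfies $0\le f(\ve x-\nabla f/L)\le f-\|\nabla f\|^2/(2L)$, which gives (i). The last inequality of (ii) follows from (i). The rest are the standard inequalities for smooth convex and strongly convex functions \cite[Theorem~2.1.5 and Section~2.1.3]{Nes04}, applied to $\ve x$ and $\ve x^*$.
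\end{proof}

\subsection{Analysis for an arbitrary sample size}\label{sec:anyk}

Fix an integer $0\le d\le k-qk$, and let $\mathcal E_T$ be the event that $|S_t\cap O|\le d$ for all $t<T$. This event is certain if $s\le d$. In general, any $d+1$ given positions of a sample are all outliers with probability at most $\beta^{d+1}$, so
\begin{equation}\label{eq:fail}
\Prob(\mathcal E_T^c)\le T\binom{k}{d+1}\beta^{d+1}.
\end{equation}
Some such event is needed when $s>k-qk$. A sample with more than $k-qk$ outliers has an outlier in $B_t$, so even $\ve x^*$ need not be a fixed point.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold with $\tau+s\le qm$. The iterates of Algorithm~\ref{alg:q} satisfy
\[
\E\big[\|\ve x_T-\ve x^*\|^2\,\mathbf 1_{\mathcal E_T}\big]\le\lambda^T\|\ve x_0-\ve x^*\|^2\qquad\text{for all }T\ge0
\]
in each of the following cases.
\begin{enumerate}[label=(\alph*)]
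\item If $\eta\le1/L$ and $\displaystyle\beta\le\frac1{15}\sqrt{\frac q{k\kappa}}$, one can take $\lambda=1-\eta\mu/2$.
\item If $\eta\le2/L_G$, one can take $\lambda=(1-\rho)(1-2\eta\mu+\eta^2\mu L_G)+\rho(1+\eta\chi)^2$, where
\[
\rho=\frac s{qm},\qquad \chi^2=\frac{L_O\bar L\,k|G|}{m\nu},\qquad \nu=k-qk+1-d.
\]
\end{enumerate}
\end{thm}

\begin{rem}[Comparison with \cite{HMR26}]
Theorem~1 of \cite{HMR26} assumes $s<\min\{qk,k-qk\}$ and a step size at most $2/L_G$. It gives the rate in (b) with $\tau=qk-s$ and with $\rho,\chi$ replaced by
\[
\rho_0=\frac s{qk},\qquad \chi_0^2=\frac{L_O}{k-qk-s}\,\max_{U\subseteq G,\,|U|\le k}\ \sum_{i\in U}L_i,
\]
where $L_i$ is the smoothness constant of $f_i$. Averaging over $U=S_t\cap G$ shows that the maximum is at least $(k/m)\sum_{i\in G}L_i\ge k|G|\bar L/m$. For $d=s$ we thus have $\rho\le\rho_0$ and $\chi\le\chi_0$, and $\mathcal E_T$ is certain. The rate is nondecreasing in $\rho$ and $\chi$, so (b) implies that theorem.

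The contraction condition in \cite{HMR26} is $(1-\rho_0)\mu>\rho_0\chi_0$. If all $L_i$ equal $L$, then $\chi_0\ge L$, and \eqref{eq:old} follows. Part (a) removes this restriction.
\end{rem}

\begin{cor}[Four losses per iteration]\label{cor:four}
Let Assumption~\ref{ass} hold with $\tau+s\le m/2$ and $\beta\le1/(43\sqrt\kappa)$. For $\varepsilon,\delta\in(0,1)$, run Algorithm~\ref{alg:q} with $k=4$, $q=1/2$ and $\eta=1/L$ for $T=\lceil2\kappa\log(1/(\varepsilon\delta))\rceil$ iterations. Then
\[
\Prob\big(\|\ve x_T-\ve x^*\|^2>\varepsilon\|\ve x_0-\ve x^*\|^2\big)\le\delta+4T\beta^3\le\delta+\frac{T}{19000\,\kappa^{3/2}}.
\]
\end{cor}

\begin{proof}
Combine Theorem~\ref{thm:main}(a) for $d=2$ with \eqref{eq:fail} and Markov's inequality.
\end{proof}

Two lemmas prepare the proof of the theorem. Fix $\ve x_t=\ve x$, write $S=S_t$ and $B=B_t$, and define
\[
p_i=\Prob(i_t=i),\qquad \Gamma=\sum_{i\in G}p_i\ip{\nabla f_i}{\ve e}.
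\]
Thus $\Gamma$ measures the expected progress of the good steps. The first lemma shows that, after averaging over $S$, a small sample has the curvature of a large one.

\begin{lem}\label{lem:good}
We have $p_i\le1/(qm)$ for all $i$, and $\Gamma\ge(1-\rho)\mu r^2$.
\end{lem}

\begin{proof}
Since $|B|\ge qk$, we have $p_i\le\Prob(i\in S)/(qk)=1/(qm)$. Hence $P:=\sum_{i\in G}p_i\ge1-\rho$, and $p_i/P\le1/(qm-s)\le1/\tau$. A convex combination with weights at most $1/\tau$ is at least the mean of its $\tau$ smallest terms. Lemma~\ref{lem:basic}(iii) therefore gives $\Gamma/P\ge\mu r^2$.
\end{proof}

The second lemma is the source of the square root. A small sample cannot separate nearby ranks. If an outlier is selected often, then so are good components with at least the same loss.

\begin{lem}\label{lem:rank}
For every $i\in O$,
\[
p_i\sqrt{f_i}\le\frac{k\beta}{qm}\sqrt{f_i}+\frac1m\sqrt{\frac{2k\Gamma}q}.
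\]
\end{lem}

\begin{proof}
Put $h=qk$ and $c=(k/m)^2$. For integers $u\ge0$, let $X_u=|S\cap\{1,\dots,u\}|$ and
\[
g(u)=\E(h-X_u)_+,\qquad w(u)=g(u)-g(u+1)=\Prob(u+1\in S,\ X_u<h).
\]
As $h\le k-1$, both functions vanish for $u\ge m-1$. For $u\le m-2$, symmetry gives $w(u)=\Prob(u+2\in S,\ X_u<h)$, so that
\[
w(u)-w(u+1)\le\Prob(u+1\in S,\ u+2\in S)\le c.
\]
Consequently, for every $u\ge0$,
\begin{equation}\label{eq:gw}
g(u+s)=\sum_{j\ge0}w(u+s+j)\ge\sum_{j\ge0}\big(w(u)-cs-cj\big)_+\ge\frac{(w(u)-cs)_+^2}{2c}.
\end{equation}

Now let $u=|\{j\in[m]:f_j<f_i\}|$. The index $i$ lies in $B$ exactly when it is sampled together with fewer than $h$ of these $u$ indices. Hence $p_i\le w(u)/h$.

The set $U=O\cup\{j:f_j<f_i\}$ has at most $u+s$ elements. Every $j\notin U$ is good and satisfies $\ip{\nabla f_j}{\ve e}\ge f_j\ge f_i$. All terms of $\Gamma$ are nonnegative and $|B|\ge h$, so
\[
\Gamma\ge f_i\,\Prob(i_t\notin U)\ge f_i\,\E\Big(1-\frac{|S\cap U|}h\Big)_+\ge\frac{f_i\,g(u+s)}h.
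\]
By \eqref{eq:gw}, $w(u)\sqrt{f_i}\le cs\sqrt{f_i}+\sqrt{2ch\Gamma}$. Divide by $h$ and use $c/h=k/(qm^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1 (Reduction to one step).} Let $E=\{|S\cap O|\le d\}$. It suffices to show $\E[(r^+)^2\mathbf 1_E]\le\lambda r^2$ at every $\ve x$. Indeed, $\mathcal E_t$ is determined before iteration $t$, so this bound can be iterated by conditioning.

Put $\tilde p_i=\Prob(i_t=i,\ E)\le p_i$. By Lemma~\ref{lem:basic}(ii), a good step changes $r^2$ by at most $-\eta(2-\eta L_G)\ip{\nabla f_i}{\ve e}$. For good steps we drop the indicator. For outlier steps outside $E$ we bound $(r^+)^2\mathbf 1_E=0$ by $r^2$. This gives
\begin{equation}\label{eq:step}
\E[(r^+)^2\mathbf 1_E]\le r^2-\eta(2-\eta L_G)\Gamma+R,\qquad
R=\sum_{i\in O}\tilde p_i\big(2\eta r\|\nabla f_i\|+\eta^2\|\nabla f_i\|^2\big).
\end{equation}
At least $k-qk+1$ sampled losses are no smaller than $Q_t$. On $E$, at least $\nu\ge1$ of them are good.

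\textbf{Step 2 (Part (a)).} Let $i\in O$ have $\tilde p_i>0$. Then $f_i$ is at most some good loss, so $\|\nabla f_i\|\le\sqrt{2Lf_i}\le Lr\le r/\eta$. Summing Lemma~\ref{lem:rank} over these indices, of which there are at most $s$, we obtain
\[
R\le3\eta r\sum_{i\in O}\tilde p_i\sqrt{2Lf_i}\le3\eta\big(W+2\sqrt{W\Gamma}\big),\qquad W:=\frac{k\beta^2Lr^2}q\le\frac{\mu r^2}{225}.
\]
Also $\rho=\beta/q\le1/(15\sqrt{qk\kappa})\le1/15$. Lemma~\ref{lem:good} gives $\Gamma\ge\frac{14}{15}\mu r^2$, whence $W\le\Gamma/210$ and $R\le0.43\,\eta\Gamma$. Since $2-\eta L_G\ge1$, the bound in \eqref{eq:step} is at most $r^2-0.57\,\eta\Gamma\le(1-\eta\mu/2)r^2$.

\textbf{Step 3 (Part (b)).} Let $i\in O$. On $E\cap\{i\in B\}$ we have $\nu f_i\le\sum_{j\in S\cap G}f_j$. Therefore
\[
\tilde p_if_i\le\frac1{qk\nu}\sum_{j\in G}\Prob(i,j\in S)f_j\le\frac{k|G|}{qm^2\nu}\cdot\frac{\bar Lr^2}2.
\]
By Lemma~\ref{lem:basic}(i), $\tilde p_i\|\nabla f_i\|^2\le\chi^2r^2/(qm)$. As $\tilde p_i\le1/(qm)$, also $\tilde p_i\|\nabla f_i\|\le\chi r/(qm)$. Hence $R\le\rho(2\eta\chi+\eta^2\chi^2)r^2$. Inserting this and Lemma~\ref{lem:good} into \eqref{eq:step} gives the stated rate.
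\end{proof}

\subsubsection{Interpretation: the full sample is less robust}

The tolerance in Theorem~\ref{thm:main}(a) decreases with $k$, and some decrease is unavoidable. With an exact quantile, the outliers can occupy the last accepted ranks while every good component of comparable loss is rejected.

\begin{prop}\label{prop:full}
Let $k=m$ and $1\le s<qm<m$, and suppose $\rho=\beta/q\ge12/\kappa$. There are a one-dimensional instance satisfying Assumption~\ref{ass} with $\tau=1$ and a point $x_0$ such that, for all $0<\eta\le1/L$ and all $T$, Algorithm~\ref{alg:q} has
\[
\Prob\Big(\min_{t\le T}|x_t-x^*|\le\tfrac12|x_0-x^*|\Big)\le(T+1)e^{-\rho\kappa/6}.
\]
\end{prop}

\begin{proof}
Take $qm-s$ flat components $\mu x^2/2$, $m-qm$ steep components $Lx^2/2$, and $s$ outliers $L(x-\frac32)^2/2$. Then $x^*=0$. Let $x_0=\frac32$, and let $N$ be the first time with $x_t\le\frac34$. For $x\in(\frac34,\frac32]$, the accepted set consists of the flat components and the outliers. So $x$ moves to $x-\eta\mu x$ with probability $1-\rho$, and to $x+\eta L(\frac32-x)\le\frac32$ otherwise.

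Put $\xi=\rho/(3\eta\mu)\ge\rho\kappa/3$ and $\Phi=e^{-\xi x}$. A flat step multiplies $\Phi$ by at most $e^{\rho/2}$. An outlier step never increases $\Phi$, and for $x\le\frac54$ it multiplies $\Phi$ by at most $e^{-\rho\kappa/12}\le\frac12$. Since $(1-\rho)e^{\rho/2}\le1-\rho/2$, we get $\E\Phi^+\le\Phi$ for $x\le\frac54$. For $x>\frac54$ we get $\E\Phi^+\le2\Phi\le\Phi+e^{-5\xi/4}$. Hence
\[
e^{-3\xi/4}\,\Prob(N\le T)\le\E\Phi_{\min\{N,T\}}\le(T+1)e^{-5\xi/4}.\qedhere
\]
\end{proof}

For $q=1/2$ and $\beta$ a small multiple of $1/\sqrt\kappa$, the full sample thus needs $e^{\Omega(\sqrt\kappa)}$ iterations to halve the error on this instance. By Corollary~\ref{cor:four}, a sample of size four needs $O(\kappa)$.

\subsection{Analysis for a single sample with a running threshold}\label{sec:one}

The event $\mathcal E_T$ can be removed by remembering one number between iterations. Algorithm~\ref{alg:run} keeps a threshold $\theta_t$ that one observation can change only by a bounded factor. Components above the threshold are down-weighted gradually, which avoids the sharp cutoff exploited in Proposition~\ref{prop:full}. The method does not need $\mu$, $\beta$, the horizon, or the initial error.

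\begin{algorithm}[ht]
\caption{Running-threshold loss SGD}\label{alg:run}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\ve x_0$, $q\in(0,1)$, $\eta>0$, any $\theta_0>0$
\FOR{$t=0,1,\dots$}
\STATE Draw $i_t$ uniformly from $[m]$ and set $\omega_t=\theta_t/\max\{\theta_t,f_{i_t}(\ve x_t)\}$
\STATE $\ve x_{t+1}=\ve x_t-\eta\,\omega_t\nabla f_{i_t}(\ve x_t)$
\STATE $\theta_{t+1}=\big(1-\frac{1-q}4\big)\big(\theta_t+\min\{\theta_t,f_{i_t}(\ve x_t)\}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Outliers do less harm when their gradients are not aligned. To record this, set $J_i=|\ip{\nabla f_i}{\ve e}|/\sqrt{2f_i}$, with $J_i=0$ if $f_i=0$. Let $\Lambda\ge\mu$ be any constant such that
\begin{equation}\label{eq:Lambda}
\sum_{i\in O}J_i^2\le s\Lambda r^2\qquad\text{at every }\ve x.
\end{equation}
By Lemma~\ref{lem:basic}(i), $\Lambda=L$ is always admissible.

\begin{thm}\label{thm:one}
Let Assumption~\ref{ass} hold with $\tau+s\le qm$, let $0<\eta\le1/L$, and suppose that
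\[
\beta\le\frac{1-q}{136}\sqrt{\frac\mu\Lambda}.
\]
In particular, $\beta\le(1-q)/(136\sqrt\kappa)$ suffices. Then, with $r_0=\|\ve x_0-\ve x^*\|$, the iterates of Algorithm~\ref{alg:run} satisfy, for all $t\ge0$,
\[
\E\|\ve x_t-\ve x^*\|^2\le\Big(1-\frac{(1-q)\eta\mu}{16}\Big)^t\Big(r_0^2+\eta\theta_0+\frac{\eta\mu^2r_0^4}{4\theta_0}\Big).
\]
\end{thm}

The proof uses a Lyapunov function that penalizes a threshold that is too large as well as one that is too small.

\begin{proof}
Fix the current state $(\ve x,\theta)$. Write $\bar q=1-q$ and $\tilde\beta=\beta\sqrt{\Lambda/\mu}$, so that $\beta\le\tilde\beta\le\bar q/136$. Define
\[
z=\frac{\mu r^2}2,\qquad X=\frac{r^2}{2\eta},\qquad Y=\frac{z^2}\theta,\qquad V=X+\frac{\theta+Y}2.
\]
Let $\omega_i$ be the weight used if $i$ is drawn, and put
\[
c_i=\omega_if_i=\min\{\theta,f_i\},\qquad \varphi=\frac1m\sum_{i\in G}c_i.
\]
By Lemma~\ref{lem:basic}(iii), fewer than $\tau$ good components have $f_i<z$. Since $m-s-\tau\ge\bar qm$,
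\begin{equation}\label{eq:count}
|\{i\in G:f_i\ge z\}|\ge\bar qm.
\end{equation}

\textbf{Step 1 (The error).} For $i\in G$, Lemma~\ref{lem:basic}(ii) and $\eta\omega_i\le1/L_G$ give $X^+\le X-c_i$. For $i\in O$, we use $\omega_i^2f_i\le\theta$ and Lemma~\ref{lem:basic}(i) to get
\[
X^+-X\le\omega_i|\ip{\nabla f_i}{\ve e}|+\tfrac12\eta\omega_i^2\|\nabla f_i\|^2\le\sqrt{2\theta}\,J_i+\theta.
\]
By \eqref{eq:Lambda} and Cauchy--Schwarz, $m^{-1}\sum_{i\in O}J_i\le\beta\sqrt\Lambda\,r=\tilde\beta\sqrt{2z}$. With $2\sqrt{\theta z}\le\theta+z$, we obtain
\begin{equation}\label{eq:X}
\E X^+\le X-\varphi+\tilde\beta(z+2\theta).
\end{equation}

\textbf{Step 2 (The threshold).} Every outlier has $c_i\le\theta$, so
\begin{equation}\label{eq:theta}
\E\theta^+\le(1-\bar q/4)\theta+\varphi+\tilde\beta\theta.
\end{equation}

\textbf{Step 3 (The inverse threshold).} For every index,
\[
\frac\theta{\theta^+}=\frac1{(1-\bar q/4)(1+c_i/\theta)}\le1+\frac{\bar q}3\le\frac43.
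\]
A good step has $z^+\le z$, so $Y^+\le Y\theta/\theta^+$. An outlier step has length at most $\eta\sqrt{2L\theta}$. Since $\eta\sqrt{\mu L}\le1$, it has $\sqrt{z^+}\le\sqrt z+\sqrt\theta$. Then $(z^+)^2\le8(z^2+\theta^2)$ and $Y^+\le11(Y+\theta)$. Thus
\[
\E Y^+\le Y\,\E[\theta/\theta^+]+11\tilde\beta(Y+\theta).
\]
If $\theta\le z$, then $c_i=\theta$ with probability at least $\bar q$ by \eqref{eq:count}, and
\[
\E[\theta/\theta^+]\le\frac{1-\bar q/2}{1-\bar q/4}\le1-\frac{\bar q}4.
\]
If $\theta>z$, then $Y\le z$, and \eqref{eq:count} gives $\varphi\ge\bar qz$. Hence $(1+\bar q/3)Y\le(1-\bar q/4)Y+\varphi$. In both cases,
\begin{equation}\label{eq:Y}
\E Y^+\le(1-\bar q/4)Y+\varphi+11\tilde\beta(Y+\theta).
\end{equation}

\textbf{Step 4 (Contraction).} Add half of \eqref{eq:theta} and half of \eqref{eq:Y} to \eqref{eq:X}. The terms in $\varphi$ cancel. Since $z=\sqrt{\theta Y}\le(\theta+Y)/2$, we get
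\[
\E V^+\le V-\Big(\frac{\bar q}8-\frac{17}2\tilde\beta\Big)(\theta+Y)\le V-\frac{\bar q}{16}(\theta+Y).
\]
Moreover, $\eta\mu V=z+\eta\mu(\theta+Y)/2\le\theta+Y$. Therefore $\E V^+\le(1-\bar q\eta\mu/16)V$. Iterate this bound and use $r^2\le2\eta V$.
\end{proof}

\begin{rem}[Arbitrary outliers]
With $\Lambda=L$, the proof uses only one property of an outlier: the loss $f$ and vector $\ve g$ that it reports at the current iterate satisfy $\|\ve g\|^2\le2Lf$. Take $L=L_G$, and let the algorithm replace any report that violates this inequality by $(0,\ve 0)$. Good reports are never replaced. Theorem~\ref{thm:one} then holds without Assumption~\ref{ass}.II, even when the corrupted reports depend on the entire past.
\end{rem}

\begin{cor}[Corrupted linear systems]\label{cor:linear}
Let $\ve A\in\R^{m\times n}$ have unit rows $\ve a_i$, and let $\ve b$ differ from $\ve A\ve x^*$ in $s=\beta m\ge1$ entries. Let $1\le\tau\le qm-s$, and let $\sigma$ be the minimum of $\|\ve A_S\ve v\|$ over unit vectors $\ve v$ and row sets $S$ of size $\tau$. If
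\[
\beta\le\Big(\frac{1-q}{136}\Big)^2\frac{\sigma^2}{\|\ve A\|^2},
\]
then Theorem~\ref{thm:one} applies to $f_i(\ve x)=\frac12(\ip{\ve a_i}{\ve x}-b_i)^2$ with $\eta=1$, and the rate is $1-(1-q)\sigma^2/(16\tau)$.
\end{cor}

\begin{proof}
Here $L=1$, $\mu=\sigma^2/\tau$ and $J_i\le|\ip{\ve a_i}{\ve e}|$. So \eqref{eq:Lambda} holds with $\Lambda=\|\ve A\|^2/s$. Averaging over $S$ gives $\|\ve A\|^2\ge m\mu$, so $\Lambda\ge\mu$. Finally, $\beta^2\Lambda/\mu=\beta(\tau/m)\|\ve A\|^2/\sigma^2\le((1-q)/136)^2$.
\end{proof}

For fixed $q$ and $\tau\asymp m$, the conditions in \cite{Ste23,SR26} and \cite[Theorem~3.4]{CLNY26} have the form $\beta\lesssim(\sigma/\|\ve A\|)^4$. For independent uniformly random unit rows, $m\ge Cn$ and $\tau=\lceil m/4\rceil$, both $\sigma^2$ and $\|\ve A\|^2$ are of order $m/n$ with high probability \cite[Lemma~2.7]{CCMW25}. One row per iteration then gives the rate $1-c/n$ for all time, under a constant fraction of arbitrary corruptions.

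\section{A lower bound for all first-order methods}\label{sec:lower}

We now allow any adaptive randomized algorithm with unlimited computation. A \emph{query} is a point $\ve x$, and the answer consists of $f_i(\ve x)$ and $\nabla f_i(\ve x)$ for all $i\in[m]$.

\begin{thm}\label{thm:lower}
For every $\alpha\in(0,\frac12]$ there is $c_\alpha>0$ with the following property. Let $\beta_0\in(0,\frac12]$ and $m\ge\kappa\ge1$, and suppose that
\[
D:=\big\lfloor c_\alpha(\beta_0^2\kappa)^{1/3}\big\rfloor\ge6.
\]
Consider the instances in dimension $2^D-1$ with $m$ components and at most $\beta_0m$ outliers that satisfy Assumption~\ref{ass} with $\tau=\lceil\alpha m\rceil$ and $L/\mu=\kappa$. Suppose an algorithm makes at most $T$ queries and, on each such instance, returns $\hat{\ve x}$ with $\|\hat{\ve x}-\ve x^*\|\le\frac12\|\ve x^*\|$ with probability at least $\frac12$. Then
\[
T\ge2^D/\kappa.
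\]
This remains true if the outliers are required to be convex.
\end{thm}

Thus $T\le\kappa^{O(1)}$ forces $\beta_0=O((\log\kappa)^{3/2}/\sqrt\kappa)$. For $\alpha=1/4$, Theorem~\ref{thm:one} with $q=1/2$ solves the same class when $\beta_0\le1/(272\sqrt\kappa)$.

The hard instances hide $\ve x^*$ as a root-to-leaf path in a binary tree. Each component asks for a unit flow that avoids a sparse set of nodes, and it is an outlier exactly when that set meets the hidden path.

\paragraph{Parameters.} Put
\[
M=\Big\lceil\frac{2D}{\beta_0}\log\frac8\alpha\Big\rceil,\qquad a=\frac1{16M},\qquad\gamma=\frac a{2\sqrt D}.
\]
Since $M\le(3D/\beta_0)\log(8/\alpha)$, we can choose $c_\alpha$ so small that
\begin{equation}\label{eq:kappa}
m\ge\kappa\ge2^{21}M^2D/\alpha^2.
\end{equation}
Let $\mathcal V$ be the node set of the complete binary tree with $D$ levels. It has $2^D-1$ nodes and $2^{D-1}$ leaves. For a leaf $\ell$, let $\ve y_\ell\in\R^{\mathcal V}$ be the indicator of the path from the root to $\ell$, so that $\|\ve y_\ell\|^2=D$.

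\begin{lem}\label{lem:sets}
There are sets $Z_1,\dots,Z_m\subseteq\mathcal V$ such that every root-to-leaf path meets at most $\beta_0m$ of them, and every set of $M$ nodes is disjoint from at most $\alpha m/4$ of them.
\end{lem}

\begin{proof}
Put each node in each $Z_i$ independently with probability $\beta_0/(2D)$. A given path meets $Z_i$ with probability at most $\beta_0/2$. A given $M$-set misses $Z_i$ with probability at most $e^{-M\beta_0/(2D)}\le\alpha/8$. By Hoeffding's inequality and a union bound, the conclusion fails with probability at most
\[
2^{D-1}e^{-m\beta_0^2/2}+2^{DM}e^{-m\alpha^2/32}.
\]
By \eqref{eq:kappa} and $M\ge1/\beta_0$, this is at most $2^{D-1}e^{-D}+2^{DM}e^{-DM-1}<1$.
\end{proof}

\paragraph{The instances.} Fix such sets. For an internal node $v$ with children $v',v''$, let $(\Delta\ve x)_v=x_v-x_{v'}-x_{v''}$. Let $\Pi_i$ be the projection of $\R^{\mathcal V}$ that zeroes the coordinates outside $Z_i$. Define, in five blocks,
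\[
\ve A_i\ve x=\big(x_{\rm root},\ \Delta\ve x,\ \ve x_{\rm leaves},\ \gamma\ve x,\ \Pi_i\ve x\big),\qquad
\ve b=(1,\ve 0,\ve 0,\ve 0,\ve 0),
\]
\[
\ve w_\ell=\big(0,\ \ve 0,\ (\ve y_\ell)_{\rm leaves},\ \gamma\ve y_\ell,\ \ve 0\big).
\]
Each row of $\Delta$ has three entries $\pm1$ and each column has at most two. Hence $\|\Delta\|^2\le6$ and $\|\ve A_i\|^2\le9$. Also $\|\ve w_\ell\|^2=1+a^2/4$. Let $\mathcal B$ be the closed ball of radius $a$ about the origin. \emph{Instance $\ell$} is given by
\[
f_i^\ell(\ve x)=\tfrac12\dist(\ve A_i\ve x-\ve b,\ K_\ell)^2,\qquad K_\ell=\conv(\mathcal B\cup\{\ve w_\ell\}),
\]
with $\ve x^*=\ve y_\ell$ and $G=\{i:\Pi_i\ve y_\ell=\ve 0\}$. For $i\in G$ we have $\ve A_i\ve y_\ell-\ve b=\ve w_\ell$.

The next two lemmas establish subset strong convexity. In them we fix $\ell$ and drop it from the notation. Write $\ve v^\perp$ for the component of $\ve v$ orthogonal to $\ve w$, and call $\ve v$ \emph{transversal} if $\|\ve v^\perp\|\ge4a\|\ve v\|$. Recall that $\psi=\frac12\dist(\cdot,K)^2$ is convex and $1$-smooth, with $\nabla\psi(\ve z)=\ve z-P\ve z$, where $P$ is the projection onto $K$.

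\begin{lem}\label{lem:cone}
If $\ve z-\ve w$ and $\ve v=\ve z'-\ve z$ are transversal, then $\ip{\nabla\psi(\ve z')-\nabla\psi(\ve z)}{\ve v}\ge\|\ve v^\perp\|^2/16$.
\end{lem}

\begin{proof}
Let $\ve g=\nabla\psi(\ve z)$. The set $K$ is the union over $t\in[0,1]$ of the balls with center $(1-t)\ve w$ and radius $ta$. The point $P\ve z$ lies in one of them and is the nearest point of that ball to $\ve z$. Hence
\[
\ve z=(1-t)\ve w+ta\,\ve n+\ve g,\qquad\|\ve n\|\le1,\qquad\ve g=\|\ve g\|\ve n.
\]
Represent $\ve z'$ in the same way by $t',\ve n',\ve g'$. As $a\le\frac14$, both $\|\ve w-a\ve n\|$ and $\|\ve w-a\ve n'\|$ are at least $\frac34$. Transversality of $\ve z-\ve w$ and nonexpansiveness of $P$ give
\[
ta+\|\ve g\|\ge\|(\ve z-\ve w)^\perp\|\ge4a\|\ve z-\ve w\|\ge4a\|P\ve z-\ve w\|\ge3ta.
\]
So $ta\le\|\ve g\|/2$. The identity $\|\ve g\|(\ve n'-\ve n)=\ve g'-\ve g+(\|\ve g\|-\|\ve g'\|)\ve n'$ now yields $\|ta(\ve n'-\ve n)\|\le\|\ve g'-\ve g\|$. Therefore
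\[
\ve v=(t-t')(\ve w-a\ve n')+\ve h,\qquad \ve h:=ta(\ve n'-\ve n)+\ve g'-\ve g,\qquad\|\ve h\|\le2\|\ve g'-\ve g\|.
\]
It follows that $|t-t'|\le\frac43(\|\ve v\|+\|\ve h\|)$. Since $\ve v$ is transversal,
\[
\|\ve v^\perp\|\le a|t-t'|+\|\ve h\|\le\tfrac13\|\ve v^\perp\|+\tfrac43\|\ve h\|.
\]
Thus $\|\ve v^\perp\|\le2\|\ve h\|\le4\|\ve g'-\ve g\|$. Co-coercivity, $\ip{\ve g'-\ve g}{\ve v}\ge\|\ve g'-\ve g\|^2$, finishes the proof.
\end{proof}

\begin{lem}\label{lem:tree}
Let $\ve u\in\R^{\mathcal V}$. For all but at most $\alpha m/4$ indices $i\in G$, the vector $\ve A_i\ve u$ is transversal and $\|(\ve A_i\ve u)^\perp\|\ge\gamma\|\ve u\|/2$.
\end{lem}

\begin{proof}
The number $\zeta=\ip{\ve A_i\ve u}{\ve w}/\|\ve w\|^2$ does not depend on $i$, because the last block of $\ve w$ vanishes. Put $\tilde{\ve u}=\zeta\ve y-\ve u$. For $i\in G$,
\[
\delta_i:=\|(\ve A_i\ve u)^\perp\|=\|\ve A_i\ve u-\zeta\ve w\|=\|\ve A_i\tilde{\ve u}-\zeta\ve b\|.
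\]
We claim that $|\zeta|\le2M\delta_i$ for all but at most $\alpha m/4$ good indices. This is clear if $\zeta=0$, so by homogeneity we may take $\zeta=1$. Put $t=1/(2M)$. Consider $\tilde u_{\rm root}-1$, the entries of $\Delta\tilde{\ve u}$, and the leaf entries of $\tilde{\ve u}$. If one of them has absolute value at least $t$, then $\delta_i\ge t$ for all $i\in G$.

Otherwise, let $H$ be the set of nodes $v$ such that $\tilde{\ve u}$ is at least $t$ at $v$ and at all its ancestors. This set contains the root and no leaf. So exactly $|H|+1$ nodes outside $H$ have their parent in $H$, and $\tilde{\ve u}$ is less than $t$ at each of them. Summing $(\Delta\tilde{\ve u})_v$ over $v\in H$ gives
\[
1-t<\tilde u_{\rm root}<(|H|+1)t+|H|t,
\]
so $|H|\ge M$. Every good $i$ with $Z_i\cap H\ne\emptyset$ has $\delta_i\ge\|\Pi_i\tilde{\ve u}\|\ge t$. The claim now follows from Lemma~\ref{lem:sets}.

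For a good index with $|\zeta|\le2M\delta_i$, we conclude that
\[
\|\ve A_i\ve u\|\le\tfrac32|\zeta|+\delta_i\le4M\delta_i=\frac{\delta_i}{4a},\qquad
\gamma\|\ve u\|\le\gamma\|\tilde{\ve u}\|+\frac a2|\zeta|\le2\delta_i.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1 (Checking the model).} Each $f_i^\ell$ is nonnegative, convex and $9$-smooth. The good components vanish at $\ve y_\ell$, and so do their gradients. Lemma~\ref{lem:sets} gives $s\le\beta_0m$, and hence $|G|\ge\tau$.

Let $S\subseteq G$ have size $\tau$, and let $\ve x,\ve x'$ be arbitrary. Apply Lemma~\ref{lem:tree} to $\ve x-\ve y_\ell$ and to $\ve x'-\ve x$. At least $|S|-\alpha m/2\ge|S|/2$ indices of $S$ satisfy both conclusions. For these, Lemma~\ref{lem:cone} with $\ve z=\ve A_i\ve x-\ve b$ and $\ve z'=\ve A_i\ve x'-\ve b$ gives
\[
\ip{\nabla f_i^\ell(\ve x')-\nabla f_i^\ell(\ve x)}{\ve x'-\ve x}\ge\frac{\gamma^2}{64}\|\ve x'-\ve x\|^2.
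\]
For the other indices the left side is nonnegative. So $F_S$ is strongly convex with constant $\gamma^2/128=1/(2^{17}M^2D)$, which is at least $9/\kappa$ by \eqref{eq:kappa}. Assumption~\ref{ass} holds with $L=9$ and $\mu=9/\kappa$.

\textbf{Step 2 (A query exposes few leaves).} The reference functions $f_i^0(\ve x)=\frac12\dist(\ve A_i\ve x-\ve b,\mathcal B)^2$ do not depend on $\ell$. Say that $\ve x$ \emph{exposes} $\ell$ if $x_\ell>\frac a2\|\ve x_{\rm leaves}\|$. A point exposes at most $4/a^2=2^{10}M^2$ leaves.

Suppose that $\ve x$ does not expose $\ell$, and let $\ve z=\ve A_i\ve x-\ve b$ for any $i\in[m]$. Then
\[
\ip{\ve z}{\ve w_\ell}=x_\ell+\gamma^2\ip{\ve x}{\ve y_\ell}\le\frac a2\|\ve x_{\rm leaves}\|+\frac a2\|\gamma\ve x\|\le a\|\ve z\|.
\]
If $\ve z\notin\mathcal B$, it follows that $K_\ell$ lies in the half-space $\{\ve v:\ip{\ve z}{\ve v}\le a\|\ve z\|\}$. The nearest point of this half-space to $\ve z$ is $a\ve z/\|\ve z\|\in\mathcal B$. So $\ve z$ has the same projection onto $K_\ell$ as onto $\mathcal B$. This is also true if $\ve z\in\mathcal B$. Hence $f_i^\ell$ and $f_i^0$ have the same value and gradient at $\ve x$, for every $i$.

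\textbf{Step 3 (Counting).} We finish with the usual indistinguishability argument for oracle bounds \cite{NY83}. Fix the random seed, run the algorithm on the reference functions, and call its output $\hat{\ve x}$. Its queries expose at most $2^{10}M^2T$ leaves. For every other leaf $\ell$, the run on instance $\ell$ is identical.

If $\hat{\ve x}$ is within $\sqrt D/2$ of both $\ve y_\ell$ and $\ve y_{\ell'}$, then $\|\ve y_\ell-\ve y_{\ell'}\|^2\le D$. The two paths then differ only in their last $\lfloor D/2\rfloor$ levels. So $\hat{\ve x}$ is a correct output for at most $2^{D/2}$ leaves. Averaging over the seed and a uniformly random leaf gives
\[
\frac12\le\frac{2^{10}M^2T+2^{D/2}}{2^{D-1}}.
\]
For $D\ge6$ we have $2^{D/2}\le2^{D-3}$. Therefore $T\ge2^D/(2^{13}M^2)\ge2^D/\kappa$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

In the model of \cite{HMR26}, with strong convexity on good subsets of size $\lceil m/4\rceil$, the largest corruption fraction that $\mathrm{poly}(\kappa)$ first-order queries can handle in all dimensions lies between $c/\sqrt\kappa$ and $C(\log\kappa)^{3/2}/\sqrt\kappa$. Loss filtering attains the lower end with one component per iteration, at the same order of rate as SGD on clean data.

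Several questions remain. The first is the logarithmic gap. The second concerns dimension: our hard instances have dimension $2^D-1$, so they do not exclude a higher tolerance for methods whose cost is polynomial in $n$. The third is the error horizon when the good losses do not vanish at $\ve x^*$, a case that neither \cite{HMR26} nor this paper analyzes. We have not optimized the constants or tested Algorithm~\ref{alg:run} numerically.

\end{document}
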